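# Unimodal Point Set Losses in Every Dimension, and What They Must Give Up

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a loss on $N$-point multisets in $\mathbb R^D$ *unimodal* if its expectation under every distribution of labels has exactly one local minimum. In the plane, the fundamental theorem of algebra supplies such a loss. We construct one for all $N$ and $D$. It is evaluated in near-linear time, its optimal prediction has a closed form, and it has a $C^\infty$ variant. We then prove that three features of the planar loss cannot be kept when $D\ge3$ and $N\geq 3$. No unimodal loss that treats the coordinates symmetrically is analytic. No unimodal loss is a squared Euclidean distance between finite fingerprints. Every unimodal loss predicts repeated points on an open set of label weights, even when no label has any.

## 1 Introduction

A model that outputs point sets is fitted by minimizing an average loss over training pairs. An input seldom determines its label exactly, because objects are occluded, annotators disagree and sensors are noisy. Grouped by input, the objective is therefore a weighted sum of *risks*

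$$R_\mu(X)=\sum_Z \mu(Z)\,L(X,Z), \tag{1}$$

where $X$ is the prediction for an input and $\mu$ is the distribution of its labels.

For vectors and the squared loss, (1) has a single local minimum, the mean label. For unordered sets it is unclear which points should be averaged with which, and a loss that behaves well for each label separately may behave badly for a mixture. *Is there a point set loss for which every risk has a single local minimum, and how regular can it be?*

### 1.1 Unimodal Loss Functions

Let $N\ge2$, and let $\mathcal Y=(\mathbb R^D)^N/S_N$ be the space of $N$-point multisets. It carries the metric $W$ given by

$$W(X,Z)^2=\min_{\sigma\in S_N}\sum_i\|x_i-z_{\sigma(i)}\|^2 .$$

A *loss* is a continuous function $L:\mathcal Y\times\mathcal Y\to[0,\infty)$ that vanishes exactly when $X=Z$ and tends to infinity with $X$, uniformly for $Z$ in bounded sets. Smoothness and analyticity refer to the point coordinates. Invariance under a transformation means that it is applied to both arguments. Label distributions are finitely supported.

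**Definition 1** (Unimodal loss). *A loss is unimodal if every risk $R_\mu$ has exactly one local minimum in $\mathcal Y$. We denote it by $b(\mu)$.*

The same property decides whether the optimal prediction depends continuously on the label distribution.

**Proposition 1.** *The following are equivalent:*

*(a) $L$ is unimodal.*

*(b) Every risk has exactly one global minimum.*

*(c) For every finite list of labels, a global minimum can be selected continuously in their weights.*

*In that case, $b$ is jointly continuous in the labels and the weights.*

Proofs are collected in Appendix A.

### 1.2 Related Work

Our starting point is the holographic loss of Anonymous (n.d.), which compares planar multisets through the polynomials having them as roots. Its authors prove that for one planar label all local minima are global. They point out that the polynomial construction has no known counterpart for $D>2$, and they propose a heuristic formula that no longer detects multiplicities. We do not study that particular formula. We ask what any loss can achieve.

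The Hungarian loss $W^2$ (Stewart et al., 2016) leads to the Fréchet mean problem on $\mathcal Y$. Needham & Weighill (2021) characterize its local minima and show that $(\mathcal Y,W)$ has no upper curvature bound for $D\ge2$. Mixon et al. (2026) certify global optimality for suitably aligned data. Kovalev (2026) proves that $\mathcal Y$ is an absolute Lipschitz retract. This gives Lipschitz averaging rules, but such a rule need not minimize any risk.

Berestovskii (1983) used barycentric subdivision to give cones over polyhedra nonpositive curvature, and means are unique in such spaces (Sturm, 2003). The bare existence of a continuous unimodal loss can be deduced from these facts. We apply the subdivision idea to the contingency table cells of Petersen (2018) and Kapranov & Schechtman (2020). The outcome resembles the tree space of Billera et al. (2001). Our averaging rule is a relative of majority consensus (Margush & McMorris, 1981). Its score, weight minus incompatible weight, is used by Anaya et al. (2019) in a sufficient condition for an edge to occur in a mean tree.

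Means that stick to singular points are known on particular spaces (Hotz et al., 2013). Huckemann & Lytchak (2026) use homotopy arguments to produce non-unique Fréchet means. Our space is contractible and our loss is arbitrary, so the obstructions we need are local.

### 1.3 Scope of This Work

We give an explicit unimodal loss in every dimension, with near-linear cost and a polynomial lower bound on the slope of every risk (Theorem 1). We then make it smooth (Theorem 2). Together with the converse in Theorem 3, this yields our main result.

> *For $D\ge2$, consider losses invariant under permutations of the coordinates. A $C^\infty$ unimodal loss always exists. An analytic one exists if and only if $D=2$ or $N=2$.*

Theorems 4 and 5 give two further obstructions, which assume neither smoothness nor symmetry. To our knowledge, all five theorems are new.

## 2 Hungarian and Holographic Losses under Uncertain Labels

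On the line, $W$ is the Euclidean distance between sorted tuples, so $W^2$ is unimodal. In the plane it is not. For the equally likely labels $\{\pm e_1\}$ and $\{\pm e_2\}$, both $\{\pm(e_1+e_2)/2\}$ and $\{\pm(e_1-e_2)/2\}$ are optimal.

The holographic loss does better. Identify $\mathbb R^2$ with $\mathbb C$ and put $P_X(u)=\prod_i(u-x_i)$. Up to normalization, the loss is $\sum_j|P_X(u_j)-P_Z(u_j)|^2$, for $N$ fixed distinct points $u_j$. An average of monic polynomials is monic and has $N$ roots. The roots of $\mathbb E_\mu P_Z$ therefore form the unique global minimum of (1), and the loss is unimodal.

One can instead compare the centroids $c(X),c(Z)$ and the coefficients of $P_{X-c(X)},P_{Z-c(Z)}$ in the squared Euclidean norm. This gives a polynomial unimodal loss invariant under all isometries of the plane.

Pairs are a second exceptional case. For $X=\{c\pm x\}$ and $Z=\{c'\pm z\}$ in any dimension, take

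$$L(X,Z)=\|c-c'\|^2+\|x-z\|^2\|x+z\|^2. \tag{2}$$

With $M=\mathbb E_\mu zz^\top$, the part of the risk that depends on $x$ is $\|x\|^4+2x^\top(\operatorname{tr}(M)I-2M)x$. The matrix here has at most one negative eigenvalue, counted with multiplicity. The minimizing $x$ is thus unique up to sign, and (2) is unimodal.

## 3 "Pattern" Loss

### 3.1 Gaps, Patterns and Fingerprints

Sort the $a$-th coordinates of $X$, and let $g_{a,k}(X)$ be the gap between the $k$-th and the $(k+1)$-st. There are $n=D(N-1)$ gaps. Let $\operatorname{cuts}(X)$ be the set of indices of the positive ones.

For $S\subseteq\operatorname{cuts}(X)$, define the multiset $X|S$ by replacing the $a$-th coordinate of each point with the number of gaps $(a,k)\in S$ lying below it. Then $\operatorname{cuts}(X|S)=S$, and $(X|S)|S'=X|S'$ for $S'\subseteq S$.

A *pattern* is a multiset of the form $X|S$ with $S\neq\emptyset$. The finite set $\mathcal T$ of patterns is partially ordered by $T'\preceq T$ if $T'=T|S$ for some $S$. We write $T\perp T'$ when two patterns are incomparable.

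The fingerprint records the range of resolutions at which each pattern is seen:

$$f_T(X)=\int_0^\infty \mathbf 1\big[\,X|\{e:g_e(X)>t\}=T\,\big]\,dt. \tag{3}$$

At most $n$ entries are nonzero. For example, $\{(0,0),(4,5),(5,2)\}$ gives weight one to each of

$$\{(0,0),(1,0),(1,0)\},\quad\{(0,0),(1,1),(1,0)\},\quad\{(0,0),(1,2),(1,1)\},\quad\{(0,0),(1,2),(2,1)\}.$$

Adding these patterns point by point returns the original set. The following lemma takes the place of the fundamental theorem of algebra.

**Lemma 1.** *Let $\mathcal O$ be the set of nonnegative vectors in $\mathbb R^{\mathcal T}$ whose support is a chain. Then $(c,f):\mathcal Y\to\mathbb R^D\times\mathcal O$ is a homeomorphism. Its inverse is*

$$(c,\xi)\longmapsto c+\sum_T\xi_T\,\bar T,\qquad \bar T=T-c(T), \tag{4}$$

*where all patterns of the chain inherit their numbering of points from the largest one.*

### 3.2 The Loss and Its Minima

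An average of fingerprints usually lies outside $\mathcal O$. We compensate with a penalty on ordered pairs of incomparable patterns:

$$L^{\rm Pat}(X,Z)=\|c(X)-c(Z)\|^2+\|f(X)-f(Z)\|^2+2\sum_{T\perp T'}f_T(X)f_{T'}(Z). \tag{5}$$

**Theorem 1.** *For all $N$ and $D$, the following hold.*

*(i) $L^{\rm Pat}$ is a unimodal loss. It is symmetric in its arguments and invariant under translations and signed coordinate permutations. With $m=\mathbb E_\mu f(Z)$, the prediction $b(\mu)$ has centroid $\mathbb E_\mu c(Z)$ and fingerprint*

$$f_T(b(\mu))=\max\Big(0,\;m_T-\sum_{T'\perp T}m_{T'}\Big). \tag{6}$$

*(ii) It can be evaluated with $O(ND\log(ND))$ arithmetic operations and comparisons.*

*(iii) $\;W^2/(N^4D^2)\le L^{\rm Pat}\le16ND\,W^2$.*

*(iv) For every $\mu$ and every tuple $X$, there is a unit vector $V\in\mathbb R^{ND}$ along which the one-sided derivative satisfies*

$$R_\mu'(X;V)\le-\frac{\sqrt{R_\mu(X)-\min R_\mu}}{N^2D}.$$

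Part (iv) is a Polyak–Łojasiewicz inequality. Its constant does not depend on the labels, their number, or the separation of their points.

### 3.3 Smoothing

Mollifying (5) could create new minima. We keep the image $\mathcal O$ fixed and change the way lengths are measured.

Let $\varphi(v)=e^{-1/v^2}$ with $\varphi(0)=0$, or let $\varphi(v)=v^{2r}$ for an integer $r\ge1$. For real numbers $y_1\le\dots\le y_M$, put

$$\Lambda_k(y)=\int_{y_k}^{y_{k+1}}\varphi\Big(\prod_j(u-y_j)\Big)\,du.$$

Let $G_{a,k}(X)$ be $\Lambda_k$ of the sorted $a$-th coordinates of $X$, and replace (3) by

$$f^\varphi_T(X)=\int_0^\infty\mathbf 1\big[\,X|\{e:G_e(X)>t\}=T\,\big]\;\varphi\Big(t\prod_e(t-G_e(X))\Big)\,dt. \tag{7}$$

**Theorem 2.** *The loss (5) built from $f^\varphi$ satisfies Theorem 1(i). For $\varphi(v)=e^{-1/v^2}$ it is jointly $C^\infty$, including at repeated points. For $\varphi(v)=v^{2r}$ it is jointly $C^{2r-1}$ and can be evaluated with $O(r^2N^2D^2)$ operations.*

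The smoothed losses have degenerate stationary points that are not minima. We do not claim parts (iii) and (iv) for them.

### 3.4 A Metric Version

If the triangle inequality is wanted, use the length $d$ of a shortest path inside $\mathbb R^D\times\mathcal O$. Pairwise comparable patterns form a chain, so Gromov's flag criterion makes this space CAT(0), exactly as for tree space (Billera et al., 2001). Its barycenters are unique (Sturm, 2003), so $d^2$ is unimodal.

Deleting coordinates maps $\mathcal O$ to itself without increasing lengths. Only the at most $2n$ coordinates present in the two fingerprints therefore matter. The orthant space algorithm of Miller et al. (2015) then computes $d$ in polynomial time.

Table 1: Losses on multisets.

| Loss | Dimension | Cost | Regularity | Unimodal |
|---|---|---|---|---|
| Hungarian | any | $O(N^3+N^2D)$ | piecewise quadratic | only for $D=1$ |
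| Holographic | 2 | $O(N^2)$ | polynomial | yes |
| Pattern | any | $O(ND\log(ND))$ | piecewise quadratic | yes |
| Pattern, $v^{2r}$ | any | $O(r^2N^2D^2)$ | $C^{2r-1}$ | yes |
| Pattern, $e^{-1/v^2}$ | any | $O(ND)$ scalar integrals | $C^\infty$ | yes |

## 4 Obstructions Beyond the Plane

The construction may seem wasteful in several ways. It is not analytic, it needs a cross term, it merges points, and it distorts distances. We show that none of these can be avoided.

### 4.1 Analytic Losses

**Theorem 3.** *Let $D\ge3$ and $N\ge3$. Suppose that a loss $L$ is invariant under permutations of the first three coordinates, and that $L(\cdot,Z)$ is real analytic for each $Z$. Then $L$ is not unimodal.*

Section 2 shows that both thresholds are sharp. By Proposition 1, every such loss has a finite list of labels for which no optimal prediction depends continuously on the weights.

Moreover, some risk has either a non-global local minimum or a continuum of global minima. Indeed, some risk has several global minima. If they form a disconnected set, add a small weight on a label in one part. A local minimum survives near the other part and is no longer global.

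The proof considers triples that are invariant under the coordinate permutations. Such a triple can leave a triple point in three ways: as an equilateral triangle, as the opposite triangle, or inside the fixed subspace. Unimodality forces the prediction to stick at this junction. The first two branches, however, form a single analytic curve, along which sticking is impossible.

### 4.2 Euclidean Fingerprints

The holographic loss is a squared Euclidean distance between finite fingerprints. That recipe cannot be extended, whatever the length or regularity of the fingerprint.

**Theorem 4.** *A unimodal loss of the form $\|F(X)-F(Z)\|^2$, with $F:\mathcal Y\to\mathbb R^M$ for some finite $M$, exists if and only if $D\le2$.*

### 4.3 Repeated Points

**Theorem 5.** *Let $D\ge3$, and let $L$ be any unimodal loss. There are labels $Z_0,\dots,Z_m$, each with $N$ distinct points, such that $b(\mu)$ has a repeated point for all $\mu$ in a nonempty open subset of the simplex of weights.*

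For the planar holographic loss, such weights form a null set, because the discriminant of $\sum_i\mu_iP_{Z_i}$ is a nonzero polynomial in them. In higher dimensions, every loss has either discontinuous optimal predictions or duplicates that persist under perturbation of the weights.

### 4.4 Distortion

**Proposition 2.** *Let $D\ge2$, and let $L$ be a unimodal loss invariant under changing the sign of one coordinate. If $\alpha W^2\le L\le\beta W^2$ with $\alpha>0$, then $\beta/\alpha\ge N/\pi^2$.*

## 5 Conclusion

The favorable landscape of the planar holographic loss persists under arbitrary label uncertainty, and it can be obtained in every dimension at near-linear cost. Beyond the plane, one must give up Euclidean fingerprints and accept persistent duplicates. For three or more points and symmetric coordinates, one must also give up analyticity.

We have not determined whether the symmetry assumption in Theorem 3 can be removed, or whether a smooth unimodal loss can be invariant under all rotations. The exponents in Theorem 1(iii) and Proposition 2 do not match. We have not tested the losses in network training.

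## References

M. Anaya et al. Properties for the Fréchet mean in Billera–Holmes–Vogtmann treespace. arXiv:1907.05937, 2019.

Anonymous. Holographic and other point set distances for machine learning. Manuscript under double-blind review, n.d.

V. N. Berestovskii. Borsuk's problem on metrization of a polyhedron. *Soviet Math. Dokl.*, 27, 1983.

L. Billera, S. Holmes, and K. Vogtmann. Geometry of the space of phylogenetic trees. *Adv. Appl. Math.*, 27, 2001.

C. Davis. Extrema of a polynomial. *Amer. Math. Monthly*, 64, 1957.

A. Dold. *Lectures on Algebraic Topology*. Springer, 1972.

M. K. Fort. Points of continuity of semi-continuous functions. *Publ. Math. Debrecen*, 2, 1951.

A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

T. Hotz et al. Sticky central limit theorems on open books. *Ann. Appl. Probab.*, 23, 2013.

S. Huckemann and A. Lytchak. Dense uniqueness and dense nonuniqueness of Fréchet means. arXiv:2610.11946, 2026.

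M. Kapranov and V. Schechtman. Contingency tables with variable margins. *SIGMA*, 16:062, 2020.

L. Kovalev. Symmetric products and finite subset spaces of absolute Lipschitz retracts. arXiv:2610.10976, 2026.

T. Margush and F. McMorris. Consensus $n$-trees. *Bull. Math. Biol.*, 43, 1981.

E. Miller, M. Owen, and J. S. Provan. Polyhedral computational geometry for averaging metric phylogenetic trees. *Adv. Appl. Math.*, 68, 2015.

D. Mixon, T. Needham, and N. Willey. Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191, 2026.

T. Needham and T. Weighill. Geometric averages of partitioned datasets. arXiv:2107.03460, 2021.

T. K. Petersen. A two-sided analogue of the Coxeter complex. *Electron. J. Combin.*, 25, 2018.

E. Spanier. *Algebraic Topology*. McGraw-Hill, 1966.

R. Stewart, M. Andriluka, and A. Ng. End-to-end people detection in crowded scenes. In *CVPR*, 2016.

K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.*, 338, 2003.

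## A Mathematical Details

### A.1 Proof of Proposition 1

The argument also applies when labels and predictions are both restricted to a closed subset of $\mathcal Y$. We use this in A.4.

Global minima exist by the growth condition, so (a) implies (b).

Assume (b). If labels and weights converge, the minimizers stay bounded, and each of their limit points minimizes the limiting risk. Uniqueness gives joint continuity, and hence (c).

Assume (c), and let $X$ minimize $R_\mu$ on an open neighborhood $U$. Take a continuous selection $b$ for a list containing $X$ and the support of $\mu$. Put $X_t=b((1-t)\mu+t\delta_X)$. For $t>0$, the only minimizer of this risk within $U$ is $X$. The set

$$\{t\in(0,1]:X_t=X\}=\{t\in(0,1]:X_t\in U\}$$

is therefore open and closed in $(0,1]$, and it contains $1$. Letting $t\to0$ gives $b(\mu)=X$. Any two local minima can be placed on the same list, so they coincide. □

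### A.2 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* The gap vector has a unique expansion $g=\sum_i\xi_i\mathbf 1_{S_i}$ with $\xi_i>0$ and $\emptyset\ne S_1\subsetneq\dots\subsetneq S_p$. By (3), $f(X)$ gives weight $\xi_i$ to $X|S_i$, so it lies in $\mathcal O$. The tuple $\sum_i\xi_i(X|S_i)$ has the same coordinate orderings and gaps as $X$. Hence (4) recovers $X$.

Conversely, take a chain $T_1\prec\dots\prec T_p$ with positive weights $\xi_i$, and define $X$ by (4). Each coordinate of $T_i$ is a nondecreasing function of that coordinate of $T_p$. Thus $g(X)=\sum_i\xi_i\mathbf 1_{\operatorname{cuts}(T_i)}$ and $X|\operatorname{cuts}(T_i)=T_i$. This proves bijectivity.

We now bound distances in both directions. Fix an ordering of the points in each coordinate, and an ordering $\gamma_1\ge\dots\ge\gamma_n$ of the gaps, with $\gamma_{n+1}=0$. On the resulting closed cone of tuples, $f$ assigns the weights $\gamma_i-\gamma_{i+1}$ to a fixed chain. Between two tuples in the cone, the entrywise norms satisfy

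$$\|\Delta f\|_1\le2\|\Delta g\|_1\le4\|\Delta X\|_1.$$

Finitely many such cones cover every segment. Writing $W_0=W(X-c(X),Z-c(Z))$, we obtain

$$\|f(X)-f(Z)\|_1\le4\sqrt{ND}\,W_0. \tag{8}$$

For the reverse bound, pass from $f(X)$ to $f(Z)$ through their entrywise minimum. Each of the two segments stays on one chain, where (4) is linear. Pattern entries lie in $[0,N-1]$, so $\|\bar T\|^2\le N^3D/4$. At most $2n$ coordinates are involved, and therefore

$$W_0^2\le\tfrac14N^3D\,\|f(X)-f(Z)\|_1^2\le N^4D^2\,\|f(X)-f(Z)\|^2. \tag{9}$$

Both maps are thus continuous. □

*Proof of Theorem 1(iii).* Put $\delta=f(X)-f(Z)$. Both supports are chains, so the last two terms of (5) add up to

$$\|\delta\|^2-\sum_{T\perp T'}\delta_T\delta_{T'}.$$

This is at most $\|\delta\|_1^2$, and by (5) it is at least $\|\delta\|^2$. Now use (8), (9) and $W^2=N\|c(X)-c(Z)\|^2+W_0^2$. In particular, $L^{\rm Pat}$ is a loss.

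*Proof of (i).* Symmetry in the arguments and translation invariance are immediate. A signed coordinate permutation permutes the gaps and induces an automorphism of $(\mathcal T,\preceq)$, so it preserves (5).

Put $\xi=f(X)$, $\bar c=\mathbb E_\mu c(Z)$ and $s_T=m_T-\sum_{T'\perp T}m_{T'}$. Expanding the risk gives

$$R_\mu(X)=\|c(X)-\bar c\|^2+\|\xi-s\|^2+\text{const}. \tag{10}$$

If $T\perp T'$, then $s_T\le m_T-m_{T'}$ and $s_{T'}\le m_{T'}-m_T$. Hence

$$s_T+s_{T'}\le0\qquad\text{whenever }T\perp T'. \tag{11}$$

The positive part $s_+$ is therefore supported on a chain, so it lies in $\mathcal O$. It is the unique point nearest to $s$ in the entire nonnegative orthant. Lemma 1 gives a unique global minimum, described by (6), and Proposition 1 gives unimodality.

*Proof of (ii).* Sorting the coordinates and the gaps produces the nested cut sets $S_1,\dots,S_p$ of $X$ and $S'_1,\dots,S'_q$ of $Z$, with weights $\xi_i$ and $\zeta_j$. The corresponding patterns satisfy $T_i\preceq T'_j$ exactly when $S_i\subseteq S'_j$ and $X|S_i=Z|S_i$.

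The condition "$S_i\subseteq\operatorname{cuts}(Z)$ and $X|S_i=Z|S_i$" passes to smaller $i$. Radix sorting tests it in $O(ND)$ operations, so binary search finds the last valid index $i^*$. For $i\le i^*$, we have $T_i\preceq T'_j$ exactly when

$$j\ge\max_{e\in S_i}\min\{l:e\in S'_l\},$$

and the right side is a running maximum. The two patterns are equal when, in addition, $|S_i|=|S'_j|$.

Prefix sums now give the total of $\xi_i\zeta_j$ over pairs with $T_i\preceq T'_j$, and over equal pairs. Exchanging $X$ and $Z$ handles $T'_j\preceq T_i$. Inclusion–exclusion gives the total over incomparable pairs, and hence (5).

*Proof of (iv).* By (10), the excess risk is $\|c(X)-\bar c\|^2+E$, where $E=\|\xi-s\|^2-\|s_+-s\|^2$. Translating all points gives a unit direction of descent whose squared slope is $4\|c(X)-\bar c\|^2/N$.

Suppose $E>0$. Let $T$ maximize $|\xi_T-s_T|$ over $\operatorname{supp}\xi\cup\operatorname{supp}s_+$, and call the maximum $\sigma$. Other patterns contribute nothing to $E$, so $E\le2n\sigma^2$.

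The pattern $T$ is comparable with every $T'\in\operatorname{supp}\xi$. Otherwise $\xi_T=0$ and $s_T=\sigma$, and (11) would give $\xi_{T'}-s_{T'}>\sigma$. We can thus move $\xi_T$ a little towards $s_T$ inside $\mathcal O$. By (4), this moves $X$ along $\pm\bar T$, with squared slope

$$\frac{4\sigma^2}{\|\bar T\|^2}\ge\frac{8E}{N^4D^2}.$$

One of the two terms is at least half of the excess risk, and its direction satisfies (iv). □

### A.3 Proof of Theorem 2

The next lemma is in the spirit of the theorem of Davis (1957) on polynomials with prescribed critical values.

**Lemma 2.** *As a function of the gaps of $y$, the map $\Lambda$ is a proper continuous bijection of $[0,\infty)^{M-1}$ that preserves supports.*

*Proof.* Continuity and preservation of supports are clear. Write $P(u)=\prod_j(u-y_j)$. If a gap has length $\gamma\ge4$, then $|P|\ge1$ on its middle half, and its integral is at least $\varphi(1)\gamma/2$. Thus $\Lambda$ is proper.

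Fix a nonempty support. It corresponds to distinct values $v_1<\dots<v_q$ with fixed multiplicities $\nu_l$. Consider a variation $\dot v$, normalized by translation so that $\sum_l\nu_l\dot v_l=0$. Since $\varphi(0)=0$, the integral over the $j$-th positive gap has derivative

$$-\int_{v_j}^{v_{j+1}}\varphi'(P)\,P\,\rho\,du,\qquad\rho(u)=\sum_l\frac{\nu_l\dot v_l}{u-v_l}.$$

Here $\varphi'(P)P>0$ inside the interval. If all these derivatives vanish, then $\rho$ has a zero in each of the $q-1$ open intervals. Its numerator has degree at most $q-2$, so $\rho=0$ and $\dot v=0$.

Hence $\Lambda$ is a proper local diffeomorphism of each open face to itself. It is therefore a covering map. The face is convex, so the covering is a bijection. □

*Smoothness.* We use the following fact, which follows by induction on $j$. Suppose a $C^j$ function vanishes on a closed set together with its derivatives up to order $j$. Then it remains $C^j$ after multiplication by an indicator that is locally constant off that set.

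The function $G_{a,k}$ is the integral of $\varphi(\prod_i(u-x_{i,a}))$ times the indicator that exactly $k$ of the $x_{i,a}$ lie below $u$. This indicator is locally constant in $(X,u)$ wherever the product is nonzero. The integrand is thus $C^\infty$ or $C^{2r-1}$, according to the choice of $\varphi$. Its support in $u$ is locally bounded, so $G_{a,k}$ has the same regularity.

Extend the indicator in (7) by zero for $t\le0$. It is locally constant wherever $t\prod_e(t-G_e)\ne0$. Indeed, for $t>0$ the selected set of gaps is locally constant there, and each selected gap is positive, so the points below it do not change. The same argument gives the regularity of $f^\varphi$, and hence of the loss.

*Unimodality.* We have $f^\varphi=h_2\circ f\circ h_1$, with $h_1$ and $h_2$ as follows. The map $h_1$ replaces the gaps $g$ by $G$, keeping the coordinate orderings and the centroid. It is a proper bijection of $\mathcal Y$ by Lemma 2.

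In $f(h_1X)$, the weight of a pattern $T$ in the support is gap number $n+1-|\operatorname{cuts}(T)|$ of the sorted list $(0,(G_e)_e)$. All other gaps of that list vanish. The map $h_2$ keeps the chain and applies $\Lambda$ to these gaps. By Lemma 2, it is a proper bijection of $\mathcal O$.

Thus $(c,f^\varphi)$ is a proper continuous bijection onto $\mathbb R^D\times\mathcal O$, and hence a homeomorphism. It follows that (5) is again a loss. The proof of Theorem 1(i) applies unchanged, using that $\varphi$ is even for the sign changes.

*Cost.* For $\varphi(v)=v^{2r}$, expand and integrate $D$ polynomials of degree $2rN$ and one of degree $2r(n+1)$. Then apply the algorithm of Theorem 1(ii). □

### A.4 Proof of Theorem 3

Suppose that $L$ is unimodal. We allow positive weights that do not sum to one, since rescaling does not affect minima.

**Step 1: Three pages.** Let $\Gamma$ be the group permuting the first three coordinates. Let $A\subset\mathbb R^D$ be its fixed subspace, which has dimension $D-2\ge1$. Let $\mathcal M\subset\mathcal Y$ be the closed set of $\Gamma$-invariant multisets.

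A risk with labels in $\mathcal M$ is $\Gamma$-invariant, so its unique minimizer lies in $\mathcal M$. By Proposition 1 applied to $\mathcal M$, this minimizer is the only local minimum of the risk restricted to $\mathcal M$.

Put $v_i=e_i-(e_1+e_2+e_3)/3$. For $w=(a,a_4,\dots,a_N)\in A^{N-2}$ and $t\in\mathbb R$, define

$$X(w,t)=\{a+tv_1,\;a+tv_2,\;a+tv_3,\;a_4,\dots,a_N\}.$$

Let $w_0$ have distinct entries, and put $X_0=X(w_0,0)$. In an invariant multiset near $X_0$, the $N-3$ isolated points are fixed by $\Gamma$. The orbits of $\Gamma$ have size $1$, $3$ or $6$. The remaining three points are therefore all fixed, or they form an orbit $\{a+tv_i\}$.

Near $X_0$, the set $\mathcal M$ is thus the union of three closed *pages*

$$\mathcal M_\pm=\{X(w,t):\pm t\ge0\},\qquad\mathcal M_0=\{X:X\subset A\}.$$

Any two pages meet exactly in the *spine* $\Sigma=\{X(w,0)\}$. Each page minus the spine is open in $\mathcal M$ and accumulates at $X_0$. The parametrization $X(w,t)$ is an embedding near $(w_0,0)$.

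**Step 2: Coordinates adapted to the loss.** Let $\mathcal V$ be the linear span of the analytic functions $(w,t)\mapsto L(X(w,t),Z)$, for $Z\in\mathcal M$. These functions separate different multisets. Put $k=\dim A^{N-2}$.

Among tuples with distinct entries, choose $w_0$ so that the $w$-differentials of $\mathcal V$ at $(w_0,0)$ span a space of maximal dimension. This dimension is $k$. Otherwise, take functions whose differentials form a basis of that space. Their common level set in $\Sigma$ would be a manifold of positive dimension near $w_0$. By maximality, every function in $\mathcal V$ would be locally constant on it, contradicting separation.

We may therefore choose $u_1,\dots,u_k\in\mathcal V$ such that $(u,t)$ are analytic coordinates on a box around $(w_0,0)$. From now on, derivatives refer to these coordinates.

Let $\kappa\ge1$ be the least integer such that $\partial_t^\kappa r_*(u,0)\not\equiv0$ for some $r_*\in\mathcal V$. It exists because otherwise, by analyticity, no function in $\mathcal V$ would depend on $t$. Every $r\in\mathcal V$ can be written as

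$$r(u,t)=r(u,0)+t^\kappa q_r(u,t), \tag{12}$$

where $q_r$ is analytic and linear in $r$. Moreover, $q_{u_j}=0$, and $q_{r_*}$ is nonzero on a dense subset of the spine in the box.

**Step 3: An open family of risks.** Take a small compact neighborhood $K$ of $X_0$ in $\mathcal M$, with frontier $\partial K$. Choose a label $Z_0$ in the interior of $K$ and off the spine. Take it in $\mathcal M_0$ if $\kappa$ is odd, and in $\mathcal M_+$ if $\kappa$ is even. If $Z_0$ is close enough to $X_0$, then

$$L(X_0,Z_0)<\min_{\partial K}L(\cdot,Z_0).$$

Choose labels $Z_1,\dots,Z_m\in\mathcal M$, and fix expressions of $u_1,\dots,u_k,r_*$ as linear combinations of their losses. Let $\mathcal R$ consist of the risks

$$R=L(\cdot,Z_0)+\sum_{i=1}^m\lambda_iL(\cdot,Z_i),\qquad0<\lambda_i<\varepsilon.$$

For small $\varepsilon$, every $R\in\mathcal R$ satisfies $R(X_0)<\min_{\partial K}R$, and its minimizer lies off the spine in the page of $Z_0$. Adding sufficiently small multiples of $u_j$ and $r_*$, of either sign, keeps a risk in $\mathcal R$.

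*Claim. If $R\in\mathcal R$ and $p$ minimizes $R$ on $\Sigma\cap K$, then $p\notin\partial K$ and $q_R(p)=0$.*

The first assertion follows from $R(p)\le R(X_0)$. Now take either of the two pages that do not contain $Z_0$, and minimize $R$ over its intersection with $K$. A minimizer cannot lie on $\partial K$. It cannot lie off the spine either, since it would be a second local minimum on $\mathcal M$. Consequently, $p$ minimizes $R$ on both of these pages within $K$.

If $\kappa$ is odd, the two pages are $\mathcal M_+$ and $\mathcal M_-$, and (12) forces $q_R(p)=0$.

If $\kappa$ is even, they are $\mathcal M_-$ and $\mathcal M_0$, and the first gives $q_R(p)\ge0$. Suppose the inequality were strict. Then $R(u,t)\ge R(u,0)\ge R(p)$ near $p$, so $p$ would be a local minimum on $\mathcal M_+$ too. It would then be a second local minimum on $\mathcal M$. This proves the claim.

**Step 4: A contradiction.** Fix $R\in\mathcal R$. For almost every $\ell\in\mathbb R^k$, the function $R+\ell\cdot u$ has a unique minimizer on $\Sigma\cap K$. This holds because its minimum value is concave in $\ell$, hence differentiable almost everywhere, and the coordinate $u$ of every minimizer is a supergradient. By Sard's theorem, its critical points on the spine are also nondegenerate for almost every $\ell$.

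We may thus assume that $R$ has a unique minimizer $p$ on $\Sigma\cap K$, with positive definite Hessian along the spine. After any sufficiently $C^2$-small perturbation, the minimizer is the unique critical point in a fixed small ball around $p$.

Choose $p'\in\Sigma$ very near $p$ with $q_{r_*}(p')\ne0$. For all small $\eta$, the function

$$R+\eta r_*-u\cdot\nabla_u(R+\eta r_*)(p')$$

belongs to $\mathcal R$ and is minimized on $\Sigma\cap K$ at $p'$. The claim gives $q_R(p')+\eta\,q_{r_*}(p')=0$ for all small $\eta$, which is impossible. □

### A.5 Proof of Theorem 4

Section 2 covers $D\le2$, so let $D\ge3$. We use integer homology.

Let $y$ be a multiset with one double point and no other repetition. A nearby multiset is described by the midpoint of the close pair, the other points, and the half-difference of the pair up to sign. This gives a chart

$$\mathbb R^k\times(\mathbb R^D/\pm1),\qquad k=(N-1)D.$$

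The second factor is the cone over $\mathbb{RP}^{D-1}$. By excision and suspension,

$$H_{k+2}(\mathcal Y,\mathcal Y\setminus y)\cong H_1(\mathbb{RP}^{D-1})=\mathbb Z/2. \tag{13}$$

Suppose $\|F(X)-F(Z)\|^2$ is a unimodal loss. Then $F$ is continuous, injective and proper. Identify $\mathcal Y$ with its closed image, and translate so that $y=0$. Every point $m$ of $C=\operatorname{conv}\mathcal Y$ is a mean fingerprint, so it has a unique nearest point $p(m)\in\mathcal Y$. By uniqueness and compactness, $p:C\to\mathcal Y$ is a continuous retraction.

Let $\Theta$ be the closed convex cone generated by all limits of $y_i/\|y_i\|$, where $y_i\in\mathcal Y\setminus0$ and $y_i\to0$. Put

$$U_v=\{m:\langle m,v\rangle>0\},\qquad U=\bigcup_{v\in\Theta\setminus0}U_v.$$

A point $m\in C\cap U$ has positive inner product with some limit direction. The corresponding $y_i$ are eventually closer to $m$ than $0$ is, so $p(m)\ne0$. Also, compactness of the unit sphere gives a neighborhood $K$ of $0$ in $\mathcal Y$ with $K\setminus0\subset U$. The inclusion therefore factors as

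$$(K,K\setminus0)\longrightarrow(C,C\cap U)\overset{p}{\longrightarrow}(\mathcal Y,\mathcal Y\setminus0).$$

The composite is a homology isomorphism by excision. By (13), the group $H_{k+2}(C,C\cap U)\cong H_{k+1}(C\cap U)$ has torsion.

We claim that the covers $(U_v)$ of $U$ and $(C\cap U_v)$ of $C\cap U$ have the same nerve. If $U_{v_1}\cap\dots\cap U_{v_j}\ne\emptyset$, then $0\notin\operatorname{conv}(v_1,\dots,v_j)$. The point of least norm in this hull lies in $\Theta$ and in every $U_{v_i}$. Every point of $\Theta$ is a limit of positive multiples of points of $C$, so $C$ meets the intersection as well.

Both covers consist of relatively open convex sets. The nerve theorem (Hatcher, 2002, Corollary 4G.3) gives $C\cap U\simeq U$.

Finally, $U$ is the complement of the closed convex polar cone $\Theta^\circ$. If $\Theta^\circ$ is a subspace, $U$ is homotopy equivalent to a sphere. Otherwise there is $v\in\Theta^\circ$ with $-v\notin\Theta^\circ$, and $U$ is star-shaped about $-v$. In neither case does its homology have torsion. □

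### A.6 Proof of Theorem 5

In the chart of A.5, let $K$ be the product of a small closed ball in $\mathbb R^k$ and a small closed ball about the origin of $\mathbb R^D/\pm1$. Let $B\subset\mathbb R^k\times\{0\}$ be a smaller concentric closed ball. Every $y\in B$ has a double point. Radial projection from $y$ and excision show that $(K,\partial K)\to(\mathcal Y,\mathcal Y\setminus y)$ is a homology isomorphism.

**Step 1: Choosing the labels.** Take labels $Z_0,\dots,Z_m\in K$, each with distinct points, whose open $\varepsilon$-balls cover $K$. We may assume $m>k+1$. Let $\Delta$ be their simplex of weights, and let $\Omega$ be its interior.

A partition of unity, mixed with a little uniform weight, gives a continuous map $s:K\to\Omega$ such that $s(X)$ puts mass at least $1-\varepsilon$ within distance $\varepsilon$ of $X$. Consider

$$h_\tau(X)=b\big((1-\tau)\delta_X+\tau s(X)\big),\qquad0\le\tau\le1.$$

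As $\varepsilon\to0$, the risk at $X$ tends to zero uniformly. For each $\delta>0$, the risk at distance at least $\delta$ from $X$ stays uniformly bounded away from zero, by continuity and the growth condition. Hence $h_\tau$ converges uniformly to the inclusion.

Fix $\varepsilon$ so small that $h_\tau(\partial K)$ misses $B$ for every $\tau$. Put $F_y=\{\mu\in\Delta:b(\mu)=y\}$. This set is compact, and it is convex because optimality of $y$ is a family of linear inequalities in $\mu$.

For $y\in B$, the inclusion $(K,\partial K)\to(\mathcal Y,\mathcal Y\setminus y)$ is homotopic to $b\circ s$, which factors through $(\Omega,\Omega\setminus F_y)$. By (13), the group $H_{k+2}(\Omega,\Omega\setminus F_y)$ has torsion.

**Step 2: Each $F_y$ has dimension at least $m-k$.** Otherwise $F_y$ lies in an affine subspace $E$ of dimension $m-k-1$.

For a closed subset $F$ of an oriented $d$-manifold $M$, duality gives $H_j(M,M\setminus F)\cong\check H_c^{d-j}(F)$ (Dold, 1972, VIII.7). Applying this in $\Omega$ and in $\Omega\cap E$ yields

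$$H_{k+2}(\Omega,\Omega\setminus F_y)\cong H_1\big(\Omega\cap E,(\Omega\cap E)\setminus F_y\big).$$

Since $\Omega\cap E$ is convex, the right side embeds in a zeroth homology group. It is thus torsion-free, which contradicts Step 1.

**Step 3: The sets $F_y$ fill an open set.** The compact-valued map $y\mapsto F_y$ is upper semicontinuous. On a complete metric space, such a map is Hausdorff continuous at a dense set of points (Fort, 1951). Choose one such point $y_0$ in the interior of $B$.

By Step 2, there is a linear map $\pi$ into $\mathbb R^{m-k}$ for which $\pi F_{y_0}$ has nonempty interior. By continuity and convexity, there are a closed ball $B'\subset B$ around $y_0$ and a closed ball $O\subset\mathbb R^{m-k}$ with $O\subset\pi F_y$ for all $y\in B'$. Let

$$Q=\{\mu\in\Delta:b(\mu)\in B',\ \pi\mu\in O\}.$$

The map $(b,\pi)$ sends the compact set $Q$ onto the $m$-cell $B'\times O$, with convex fibers. Let $Q'$ be the preimage of the boundary of this cell.

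A continuous surjection of compact metric spaces with acyclic fibers induces an isomorphism in Čech cohomology (the Vietoris–Begle theorem; Spanier, 1966, §6.9). Thus $Q$ is acyclic, while $Q'$ has the cohomology of $S^{m-1}$.

By Alexander duality in the affine span of $\Delta$, the complement of $Q$ is connected, while the complement of $Q'$ has a bounded component. That component must lie in $Q$. It is the required open set of weights. □

### A.7 Proof of Proposition 2

Call the reflected coordinate the second one, and identify the first two coordinates with $\mathbb C$. Let $Z_0$ and $Z_1$ be the $N$-th roots of $1$ and of $-1$. Both are mirror symmetric, and $W(Z_0,Z_1)^2\le\pi^2/N$.

Put $\mu_t=(1-t)\delta_{Z_0}+t\delta_{Z_1}$. Then $X_t=b(\mu_t)$ is a continuous path of mirror symmetric multisets from $Z_0$ to $Z_1$.

Consider the parity of the number of points with positive first coordinate. Among symmetric multisets, it is locally constant unless some point has its first two coordinates zero. Indeed, points near an off-mirror point are counted together with their mirror images, and points near an on-mirror point keep the sign of their first coordinate.

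This parity is odd for $Z_0$ and even for $Z_1$. Some $X_t$ therefore has a point whose first two coordinates vanish. That point is at distance at least one from every point of both labels. Hence

$$\alpha\le R_{\mu_t}(X_t)\le R_{\mu_t}(Z_0)\le\beta\pi^2/N.\qquad\square$$
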